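\documentclass[10pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbf{R}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tb}{\overline{\mathcal{T}}_p}
\newcommand{\Tf}{\widetilde{\mathcal{T}}_p}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Hess}{Hess}

\title{On the barycentric transport problem in curved spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We extend the Benamou-Brenier formula for barycentric transport to CAT(0) spaces, where we find all optimal processes and all geodesics, and to arbitrary complete Riemannian manifolds. The least drift energy is the cost of the backward projection in the convex order if the curvature is nonpositive, and that of the forward projection if it is nonnegative. Among manifolds carrying a convex function with a single minimum point, the Euclidean formula holds exactly on Cartan-Hadamard manifolds.
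\end{abstract}
\maketitle

\section{Introduction}
Let $1<p<\infty$, and let $(E,d)$ be a complete separable CAT(0) space or a complete connected Riemannian manifold without boundary. We write $\mc P_p(E)$ for the probability measures with a finite moment of order $p$ and $W_p$ for the Wasserstein distance. The relation $\alpha\leq_c\beta$ means that $\int f\,\ud\alpha\leq\int f\,\ud\beta$ for every continuous, geodesically convex $f:E\to\R$. Two projection costs, called backward and forward, are attached to $\mu,\nu\in\mc P_p(E)$:
\[
\Tb(\nu|\mu):=\inf_{\eta\leq_c\nu}W_p^p(\mu,\eta),\qquad \Tf(\nu|\mu):=\inf_{\eta\geq_c\mu}W_p^p(\eta,\nu).
\]
On $\R^n$, the first is the barycentric cost $\inf_{X\sim\mu,Y\sim\nu}\esp\|\esp(Y|X)-X\|^p$ of \cite{GRST}, see \cite{GJ,ACJ}, and Alfonsi, Corbetta and Jourdain \cite{ACJ} showed that the two are equal.

Gozlan, Le Gouic and Samson \cite[Theorem 9]{GLS} found a counterpart of the Benamou-Brenier formula \cite{BB} for this cost. For $E=\R^n$ and $p=2$, it reads
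\begin{equation}\label{eq:GLS}
\Tb(\nu|\mu)=\inf\Big\{\esp\int_0^1\|v_t\|^p\,\ud t\ :\ \ud X_t=v_t\,\ud t+\ud M_t,\ X_0\sim\mu,\ X_1\sim\nu\Big\},
\end{equation}
with $M$ a martingale. They also exhibited a family of optimal processes, proved that their marginals are constant speed geodesics, and showed that they inherit the Markov property from their martingale part. Guo, Nilsson and Wiesel \cite{GNW} obtained \eqref{eq:GLS} for It\^o processes and noted that it extends to convex costs on $\R^n$. In curved spaces we know only of static results. The closest is due to Gozlan, Malamut and Ohta \cite{GMO}, who solved the backward projection problem and its dual for $p=2$ in CAT(0) spaces, and locally in CAT($\kappa$) spaces.

Here we solve the dynamic problem in curved spaces and determine how far \eqref{eq:GLS} remains true. The main results are Theorems \ref{thm:cat}, \ref{thm:riem} and \ref{thm:rigid}.

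A CAT(0) space has no vector valued drift, but the size of a drift makes sense. We say that $X$ has drift at most $b$ if $f(X_t)+\int_0^tb_s\,\ud s$ is a submartingale for every convex $1$-Lipschitz $f$. Theorem \ref{thm:cat} states, with no local compactness or smoothness, that
\[
\Tb(\nu|\mu)=\min\esp\int_0^1b_t^p\,\ud t .
\]
It also characterizes the optimal processes, and shows that their marginal flows are \emph{all} the constant speed geodesics. In a Hilbert space this gives back the theorem of \cite{GLS} together with its converse (Corollary \ref{cor:hilbert}).

On a manifold, let $\mc B_p(\nu|\mu)$ be the infimum of $\esp\int_0^1\|v_t\|^p\,\ud t$ over continuous semimartingales from $\mu$ to $\nu$, where $v$ is the drift for the Levi-Civita connection. Theorem \ref{thm:riem} gives, with no assumption on the curvature,
\begin{equation}\label{eq:chain}
\mc B_p(\nu|\mu)=\mc C_p(\nu|\mu):=\Big(\inf\sum_{i=0}^{n-1}\Tb^{1/p}(\mu_{i+1}|\mu_i)\Big)^p,
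\end{equation}
the infimum being over finite sequences with $\mu_0=\mu$ and $\mu_n=\nu$. When the sectional curvature has a sign, one projection is enough, and the sign decides which:
\[
\sec\leq0\ \Longrightarrow\ \mc B_p=\Tb,\qquad\qquad \sec\geq0\ \Longrightarrow\ \mc B_p=\Tf .
\]
Thus one should drift first and diffuse afterwards in nonpositive curvature, and do the opposite in nonnegative curvature. The Euclidean identity $\Tb=\Tf$ results from having both signs at once.

A converse requires some convex functions, since on a compact manifold they are constant and all these costs vanish. One convex function with a single minimum point suffices. Under this assumption, Theorem \ref{thm:rigid} states that
\[
\mc B_p=\Tb\iff E\text{ is a Cartan-Hadamard manifold},\qquad \Tb=\Tf\iff E\text{ is Euclidean}.
\]
For example, $\mc B_p=\Tb\neq\Tf$ on the hyperbolic plane, whereas $\mc B_p=\Tf\neq\Tb$ on a paraboloid of revolution, whose height function is strictly convex.

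The optimizers of \cite{GLS} are sums of a straight motion and a continuous martingale. This construction has no curved analogue: on every non-flat Cartan-Hadamard manifold there are marginals for which the optimal process must jump (Proposition \ref{prop:example}). We work instead with processes that alternate geodesic motions and splittings along geodesics, and prove a duality for them that holds in any curvature. The martingale hidden in an optimal process is found by perturbing the dual potential, in place of the convex paving used in \cite{GLS}.

Section \ref{sec:static} sets up the static problem, and Section \ref{sec:split} proves the duality for alternating motions. CAT(0) spaces are treated in Section \ref{sec:cat} and manifolds in Section \ref{sec:riem}. The converse statements occupy Section \ref{sec:rigid}.

\medskip
\textbf{Note.} For $p=2$, Proposition \ref{prop:dual} and the martingale couplings of Lemma \ref{lem:means} are due to \cite{GMO}. We prove them because we need every $p$. The Lipschitz stability of convex means in \cite[Proposition 2.4]{GMO} is a close relative of our triangle inequality. Defining martingales through convex functions goes back to Darling \cite{Darling}, and convex means and their link with martingales to \'Emery and Mokobodzki \cite{EM}. Duality with Hamilton-Jacobi subsolutions is standard in Euclidean semimartingale transport \cite{TT}. Azagra and Ferrera \cite{AF} showed that infimum convolution preserves convexity on Cartan-Hadamard manifolds and can destroy it on the sphere.

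\section{Dual potentials and convex means}\label{sec:static}
This section contains the static facts on which the dynamic results rest.

\subsection*{Conventions.} We fix $o\in E$ and put $|x|=d(o,x)$. All probability measures on $E$ belong to $\mc P_p(E)$. Geodesics have constant speed, and on a manifold they need not be minimizing unless we say so. Minimizing geodesics between given points are always selected in a Borel way. A continuous function is convex as soon as it is midpoint convex along minimizing geodesics. On a manifold, real valued convex functions are continuous.

A proper lower semicontinuous (l.s.c.) convex function $f$ is bounded below near a point of its domain, so convexity gives $f(x)\geq-C(1+|x|)$ on $E$. For $\tau>0$ we set
\[
c_\tau(x,y)=\tau^{1-p}d^p(x,y),\qquad Q_\tau f(x)=\inf_{y\in E}\{f(y)+c_\tau(x,y)\},\qquad Q_0f=f.
\]
Points $y$ that come within $1$ of the infimum satisfy $|y|\leq C(1+|x|)$. Hence, for $\tau>0$, $Q_\tau f$ is Lipschitz on bounded sets and $|Q_\tau f(x)|\leq C(1+|x|^p)$.

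Two elementary facts will be used often. For $a_i\geq0$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\inf\Big\{\sum_i\tau_i^{1-p}a_i^p:\tau_i>0,\ \sum_i\tau_i=\tau\Big\}=\tau^{1-p}\Big(\sum_ia_i\Big)^p.
\end{equation}
For $f$ continuous and convex, integrating $Q_\tau f(x)\leq f(y)+c_\tau(x,y)$ against couplings of $\alpha$ and $\eta\leq_c\beta$ gives
\begin{equation}\label{eq:weak}
\int Q_\tau f\,\ud\alpha\leq\int f\,\ud\beta+\tau^{1-p}\,\Tb(\beta|\alpha).
\end{equation}

\subsection*{Proximal maps.} Until the end of the section, $E$ is CAT(0). A point $z$ is a \emph{convex mean} of $q$ if $\delta_z\leq_cq$. We use three standard properties \cite{Sturm}: the distance is convex on $E\times E$; the midpoint $m$ of $y$ and $y'$ satisfies
\begin{equation}\label{eq:cat}
d^2(y,y')\leq2d^2(x,y)+2d^2(x,y')-4d^2(x,m);
\end{equation}
and every $q$ has at least one convex mean, its barycenter.

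Let $\mc L$ be the set of convex $1$-Lipschitz functions. A proper l.s.c.\ convex $f$ is the increasing limit of the functions $\inf_y\{f(y)+nd(\cdot,y)\}$, which are convex and Lipschitz for large $n$. So the convex order can be tested on $\mc L$, and both it and \eqref{eq:weak} extend to proper l.s.c.\ convex functions. Since $E$ is separable, $\{f\in\mc L:f(o)=0\}$ is compact and metrizable for pointwise convergence. By dominated convergence, the almost sure inequalities below, indexed by $f\in\mc L$, therefore hold outside a single null set.

\begin{lemma}\label{lem:prox}
Let $f$ be proper, l.s.c.\ and convex, and let $\tau>0$.
\begin{enumerate}
\item The function $f+c_\tau(x,\cdot)$ has a unique minimizer $J_\tau x$, to which all minimizing sequences converge. The map $J_\tau$ is continuous and $Q_\tau f$ is convex.
\item For $\sigma>0$, $Q_{\sigma+\tau}f(x)=\min_z\{Q_\tau f(z)+c_\sigma(x,z)\}$. The only minimizer is the point $z$ at fraction $\sigma/(\sigma+\tau)$ of the geodesic from $x$ to $J_{\sigma+\tau}x$, and $J_\tau z=J_{\sigma+\tau}x$. This also holds for $\tau=0$, with $J_0=\mathrm{Id}$.
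\item If $h\in\mc L$ or $h=-f$, then $\eps^{-1}(Q_\tau(f+\eps h)-Q_\tau f)$ increases to $h\circ J_\tau$ as $\eps\downarrow0$. Here $f-\eps f$ means $(1-\eps)f$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A minimizing sequence $(y_n)$ is bounded. Let $a_n=d(x,y_n)$ and let $m_{nk}$ be the midpoint of $y_n$ and $y_k$. As $n,k\to\infty$, convexity of $f$ and $d$ gives
\[
\frac{a_n^p+a_k^p}2-o(1)\leq d^p(x,m_{nk})\leq\Big(\frac{a_n+a_k}2\Big)^p.
\]
Hence $a_n-a_k\to0$ and $d(x,m_{nk})-a_n\to0$, and $(y_n)$ is Cauchy by \eqref{eq:cat}. Its limit is a minimizer, which is unique because minimizing sequences can be interlaced. If $x_n\to x$, then $(J_\tau x_n)$ is minimizing for $x$, whence continuity. Finally, $Q_\tau f$ is a partial infimum of a convex function on $E\times E$.

(ii) By \eqref{eq:holder} and the triangle inequality, $c_\sigma(x,z)+c_\tau(z,y)\geq c_{\sigma+\tau}(x,y)$, with equality exactly when $z$ is at fraction $\sigma/(\sigma+\tau)$ of the geodesic from $x$ to $y$. Now minimize $f(y)+c_\sigma(x,z)+c_\tau(z,y)$ over $y$ and $z$ in both orders.

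(iii) The quotient is monotone because $Q_\tau(f+\eps h)(x)$ is concave in $\eps$. It lies between $h(y_\eps)$ and $h(y_0)$, where $y_\eps$ is the minimizer for $f+\eps h$. For $\eps\leq1/2$ the functions $f+\eps h$ have a common lower bound $-C(1+|y|)$, so $y_\eps$ and $h(y_\eps)$ stay bounded. Thus $(y_\eps)$ is minimizing for $f+c_\tau(x,\cdot)$ as $\eps\to0$. By (i), $y_\eps\to y_0$, and then $f(y_\eps)\to f(y_0)$. In both cases $h(y_\eps)\to h(y_0)$.
\end{proof}

\subsection*{Dual optimizers and the backward projection.}
\begin{proposition}\label{prop:dual}
The functional $I(f)=\int Q_1f\,\ud\mu-\int f\,\ud\nu$ has a maximum over l.s.c.\ convex $f\in L^1(\nu)$, equal to $\Tb(\nu|\mu)$. Let $\bar f$ be any maximizer, $T=J_1$ its proximal map and $\bar\mu=T_\#\mu$. Then
\[
\bar\mu\leq_c\nu,\qquad\int\bar f\,\ud\bar\mu=\int\bar f\,\ud\nu,\qquad\Tb(\nu|\mu)=\int d^p(x,Tx)\,\ud\mu(x).
\]
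\end{proposition}
\begin{proof}
By \eqref{eq:weak}, $0=I(0)\leq\sup I\leq\Tb(\nu|\mu)$. Take a maximizing sequence with $\int f_n\,\ud\nu=0$ and $I(f_n)\geq0$, and a convex mean $z$ of $\nu$. Then
\begin{equation}\label{eq:bounds}
f_n(z)\leq0,\qquad Q_1f_n\leq d^p(\cdot,z),\qquad f_n(y)\geq-\int d^p(x,y)\,\ud\mu(x),
\end{equation}
where the last bound comes from integrating $f_n(y)\geq Q_1f_n(x)-d^p(x,y)$. On a separable metric space, every sequence of functions has a $\Gamma$-convergent subsequence \cite[Theorem 8.5]{DM}. So we may assume that there is an l.s.c.\ function $\bar f$ such that, for each $y$, one has $\bar f(y)\leq\liminf f_n(y_n)$ whenever $y_n\to y$, and $f_n(y_n)\to\bar f(y)$ for some such sequence. The function $\bar f$ is proper by \eqref{eq:bounds}, and convex because geodesics depend continuously on their endpoints. Moreover $\bar f\leq\liminf f_n$ and $Q_1\bar f\geq\limsup Q_1f_n$. Fatou's lemma, justified by \eqref{eq:bounds}, shows that $\bar f$ is a maximizer.

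Now let $\bar f$ be any maximizer. From $I(\bar f+\eps h)\leq I(\bar f)$, Lemma \ref{lem:prox}(iii) and monotone convergence, we get $\int h\circ T\,\ud\mu\leq\int h\,\ud\nu$ for $h\in\mc L$ and for $h=-\bar f$. This gives the first two assertions. Consequently $I(\bar f)=\int d^p(x,Tx)\,\ud\mu\geq W_p^p(\mu,\bar\mu)\geq\Tb(\nu|\mu)\geq I(\bar f)$.
\end{proof}

\subsection*{Convex means.} The second part of the next lemma is a version of Strassen's theorem \cite{Strassen}.
\begin{lemma}\label{lem:means}\
\begin{enumerate}
\item If $f(x)\leq\int f\,\ud q+r$ for all $f\in\mc L$, then $q$ has a convex mean $z$ with $d(x,z)\leq r$.
\item If $\alpha\leq_c\beta$, there is a kernel $(q_x)$ with $\int q_x\,\ud\alpha(x)=\beta$ and $\delta_x\leq_cq_x$ for $\alpha$ almost every $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Apply Proposition \ref{prop:dual} to $(\delta_x,q)$. The point $z=Tx$ is a convex mean of $q$, and $\bar f(z)=\int\bar f\,\ud q$. We may suppose that $a=d(x,z)>0$. Put $L=pa^{p-1}$. Comparing $z$ with the point at fraction $s$ of the geodesic from $z$ to $y$, we find
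\[
0\leq s(\bar f(y)-\bar f(z))+\big(a+s(d(x,y)-a)\big)^p-a^p.
\]
Dividing by $s\to0$ shows that $z$ minimizes $\bar f+Ld(x,\cdot)$. So $h=\inf_y\{\bar f(y)+Ld(\cdot,y)\}$ is convex and $L$-Lipschitz, with $h\leq\bar f$ and $h(x)=\bar f(z)+La$. Hence $La\leq h(x)-\int h\,\ud q\leq Lr$.

(ii) Consider the convex cone of finite sums $F(x,y)=\sum_ka_k(x)f_k(y)$, with $a_k\geq0$ bounded and continuous and $f_k\in\mc L$. By Kantorovich duality \cite[Theorem 5.10]{Villani}, the maximum of $\int F\,\ud\pi$ over couplings of $\alpha$ and $\beta$ is the infimum of $\int\phi\,\ud\alpha+\int\psi\,\ud\beta$ over real integrable functions with $\phi(x)+\psi(y)\geq F(x,y)$. We may replace $\psi$ by $\sup_x\{F(x,\cdot)-\phi(x)\}$, which is convex and Lipschitz. Then $\int\psi\,\ud\beta\geq\int\psi\,\ud\alpha$, and so $\max_\pi\int F\,\ud\pi\geq\int F(x,x)\,\ud\alpha$. The couplings form a compact convex set on which $\pi\mapsto\int F\,\ud\pi$ is continuous. By the minimax theorem, one $\pi$ satisfies $\int F\,\ud\pi\geq\int F(x,x)\,\ud\alpha$ for all $F$. Its disintegration is the required kernel.
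\end{proof}

\section{Geodesic splittings and convex subsolutions}\label{sec:split}
In this section $E$ is of either type, and curvature plays no role. We give two other expressions for the cost $\mc C_p$ defined in \eqref{eq:chain}.

Write $\alpha\lhd\beta$ if there is a random minimizing geodesic $\gamma:[-1,1]\to E$ such that $\gamma(0)\sim\alpha$ and $\gamma(\epsilon)\sim\beta$, where $\epsilon$ is an independent fair sign. This relation is reflexive, is preserved by mixtures, and implies $\alpha\leq_c\beta$. A \emph{splitting chain} from $\mu$ to $\nu$ consists of measures $\mu_0=\mu,\mu_1,\dots,\mu_n=\nu$ and $\eta_0,\dots,\eta_{n-1}$ with $\eta_i\lhd\mu_{i+1}$. Taking the infimum over all such chains, define
\[
\mc E_p(\nu|\mu)=\Big(\inf\sum_{i=0}^{n-1}W_p(\mu_i,\eta_i)\Big)^p.
\]
A \emph{convex subsolution} is a family $(u_t)_{t\in[0,1]}$ of continuous convex functions such that $\sup_t|u_t(x)|\leq C(1+|x|^p)$ and
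\begin{equation}\label{eq:sub}
u_s(x)\leq u_t(y)+c_{t-s}(x,y),\qquad s<t,\quad x,y\in E.
\end{equation}
Let $\mc H_p(\nu|\mu)$ be the supremum of $\int u_0\,\ud\mu-\int u_1\,\ud\nu$ over convex subsolutions.

\begin{proposition}\label{prop:split}
One has $\mc H_p=\mc C_p=\mc E_p\leq\min(\Tb,\Tf)$.
\end{proposition}
\begin{proof}
Clearly $\mc C_p\leq\mc E_p$ and $\mc C_p\leq\Tb$. The sequences $(\mu,\eta,\nu)$ with $\mu\leq_c\eta$ show that $\mc C_p\leq\Tf$. Summing \eqref{eq:weak} along a subdivision of $[0,1]$ and using \eqref{eq:holder} gives $\mc H_p\leq\mc C_p$. It remains to prove $\mc E_p\leq\mc H_p$.

\emph{Step 1: convexity.} The function $\mc E_p^{1/p}$ satisfies the triangle inequality and is at most $W_p$, so it is $1$-Lipschitz for $W_p$ in each variable. For a subdivision $\Delta=\{0=t_0<\dots<t_n=1\}$, let $\mc E^\Delta(\nu|\mu)$ be the infimum of
\begin{equation}\label{eq:energy}
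\sum_i(t_{i+1}-t_i)^{1-p}\,W_p^p(\mu_i,\eta_i)
\end{equation}
over splitting chains with $n$ steps. By \eqref{eq:holder}, $\mc E_p=\inf_\Delta\mc E^\Delta$. Each $\mc E^\Delta$ is jointly convex under mixtures, because $W_p^p$ is. Adding a point to $\Delta$ does not increase $\mc E^\Delta$: insert the corresponding point of a $W_p$ geodesic from $\mu_i$ to $\eta_i$, followed by a trivial splitting. As the infimum of a directed family of jointly convex functions, $\mc E_p$ is jointly convex.

For $\phi$ continuous with $|\phi(x)|\leq C(1+|x|^p)$, and $\tau>0$, put
\[
w_\tau(\alpha)=\inf_\beta\Big\{\tau^{1-p}\mc E_p(\beta|\alpha)+\int\phi\,\ud\beta\Big\}.
\]
These test functions $\phi$ induce the $W_p$ topology on $\mc P_p(E)$, so the Fenchel-Moreau theorem gives
\begin{equation}\label{eq:FM}
\mc E_p(\nu|\mu)=\sup_\phi\Big\{w_1(\mu)-\int\phi\,\ud\nu\Big\}.
\end{equation}

\emph{Step 2: the value function.} Fix $\phi$ with $w_1(\mu)>-\infty$. The triangle inequality and \eqref{eq:holder} yield
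\begin{equation}\label{eq:dpp}
w_{\sigma+\tau}(\alpha)\leq\sigma^{1-p}W_p^p(\alpha,\alpha')+w_\tau(\alpha').
\end{equation}
Let $0<\tau<1$. Then $w_\tau$ is finite by \eqref{eq:dpp}, and convex under mixtures by Step 1. Writing $w_\tau(x)$ for $w_\tau(\delta_x)$, we have
\begin{equation}\label{eq:growth}
w_1(\mu)-(1-\tau)^{1-p}W_p^p(\mu,\delta_x)\leq w_\tau(x)\leq\phi(x).
\end{equation}
Choose $\tau'\in(\tau,1)$. If $\beta$ comes within $1$ of the infimum defining $w_\tau(x)$, then
\[
\big(\tau^{1-p}-(\tau')^{1-p}\big)\,\mc E_p(\beta|\delta_x)\leq w_\tau(x)+1-w_{\tau'}(x),
\]
and the right side is bounded on bounded sets by \eqref{eq:growth}. Since $x\mapsto\mc E_p^{1/p}(\beta|\delta_x)$ is $1$-Lipschitz, $x\mapsto w_\tau(x)$ is locally Lipschitz. Let $\gamma:[-1,1]\to E$ be a minimizing geodesic and $\alpha=\frac12(\delta_{\gamma(-1)}+\delta_{\gamma(1)})$. Then $\mc E_p(\alpha|\delta_{\gamma(0)})=0$, so
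\[
w_\tau(\gamma(0))\leq w_\tau(\alpha)\leq\tfrac12w_\tau(\gamma(-1))+\tfrac12w_\tau(\gamma(1)).
\]
Thus $x\mapsto w_\tau(x)$ is convex on $E$.

\emph{Step 3: conclusion.} Let $0<\eps<1/2$ and $\theta=1-2\eps$. For finitely supported $\alpha_k\to\mu$ in $W_p$, \eqref{eq:dpp} and \eqref{eq:growth} give
\[
w_1(\mu)\leq\eps^{1-p}W_p^p(\mu,\alpha_k)+\int w_{1-\eps}(x)\,\ud\alpha_k(x)\longrightarrow\int w_{1-\eps}(x)\,\ud\mu(x).
\]
By Step 2, $u_t=\theta^{p-1}w_{1-\eps-\theta t}$ is a convex subsolution with $u_1\leq\theta^{p-1}\phi$. Hence $\mc H_p(\nu|\mu)\geq\theta^{p-1}(w_1(\mu)-\int\phi\,\ud\nu)$. Let $\eps\to0$ and use \eqref{eq:FM}.
\end{proof}

\subsection*{Elementary processes.} A splitting chain, a subdivision and a number $\theta\in(0,1)$ define a continuous process with $X_{t_i}\sim\mu_i$, as follows. Given the past up to $t_i$, draw a point from the kernel at $X_{t_i}$ of an optimal coupling of $\mu_i$ and $\eta_i$. Travel to it along a minimizing geodesic during the first fraction $\theta$ of $[t_i,t_{i+1}]$. Then draw the geodesic $\gamma$ of the splitting $\eta_i\lhd\mu_{i+1}$, conditionally on $\gamma(0)$ being this point. During the remaining time set $X_t=\gamma(N_t)$, where $N$ is an independent continuous martingale going from $0$ to $\pm1$.

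Let $b_t$ be the speed during the travelling phases, and $0$ otherwise. Then $\esp\sup_t|X_t|^p<\infty$, and $\esp\int_0^1b_t^p\,\ud t$ equals $\theta^{1-p}$ times \eqref{eq:energy}. So $\mc E_p(\nu|\mu)$ is the infimum of the energies of these \emph{elementary processes}.

\section{Benamou-Brenier type formula in CAT(0) spaces}\label{sec:cat}
Let $E$ be a complete separable CAT(0) space. On some filtered probability space, consider an adapted $E$-valued process $X$ and a progressively measurable process $b\geq0$ with $\esp\int_0^1b_t^p\,\ud t<\infty$. We say that $X$ has \emph{drift at most $b$} if
\[
f(X_t)+\int_0^tb_s\,\ud s\quad\text{is a submartingale for every }f\in\mc L,
\]
and that $X$ is a \emph{martingale} if this holds with $b=0$. No regularity of paths is required. The pair $(X,b)$ is \emph{admissible} if in addition $X_0\sim\mu$ and $X_1\sim\nu$. All marginals then lie in $\mc P_p(E)$, since $|X_t|\leq\esp[|X_1|+\int_0^1b_s\,\ud s\,|\,\mc F_t]$. Elementary processes are admissible. In a Hilbert space, Jensen's inequality shows that $X_0+\int_0^tv_s\,\ud s+M_t-M_0$ has drift at most $\|v\|$.

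Fix any maximizer $\bar f$ in Proposition \ref{prop:dual}, with proximal maps $J_\tau$. For $0\leq s<t\leq1$, let $G_{s,t}(x)$ be the point at fraction $(t-s)/(1-s)$ of the geodesic from $x$ to $J_{1-s}x$. As in \cite{GLS}, the length of a path $(\mu_t)$ is the supremum of $\sum_i\Tb^{1/p}(\mu_{t_{i+1}}|\mu_{t_i})$ over subdivisions.

\begin{theorem}\label{thm:cat}
Let $\mu,\nu\in\mc P_p(E)$.
\begin{enumerate}
\item Taking the minimum over admissible pairs, one has
\begin{equation}\label{eq:BBcat}
\Tb(\nu|\mu)=\min\esp\int_0^1b_t^p\,\ud t.
\end{equation}
Some minimizer is a Markov process. The infimum over processes with continuous paths has the same value.
\item The function $\Tb^{1/p}$ satisfies the triangle inequality, and $\Tb^{1/p}(\nu|\mu)$ is the minimal length of a $W_p$-continuous path from $\mu$ to $\nu$.
\item Let $X$ be adapted, with marginals in $\mc P_p(E)$, $X_0\sim\mu$ and $X_1\sim\nu$. Put $M_t=J_{1-t}X_t$ and $V=d(X_0,M_0)$. Then $X$ is optimal in \eqref{eq:BBcat}, for some $b$, if and only if for all $0\leq s<t\leq1$, almost surely,
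\begin{enumerate}[label=(\alph*)]
\item $G_{s,t}(X_s)$ is a convex mean of $\Law(X_t|\mc F_s)$,
\item $d(X_s,M_s)=(1-s)V$.
\end{enumerate}
In that case $b_t=V$ for almost every $(t,\omega)$, and $M$ is a martingale from $\bar\mu$ to $\nu$.
\item A path $(\mu_t)_{t\in[0,1]}$ from $\mu$ to $\nu$ satisfies
\begin{equation}\label{eq:geod}
\Tb^{1/p}(\mu_t|\mu_s)=(t-s)\,\Tb^{1/p}(\nu|\mu),\qquad0\leq s\leq t\leq1,
\end{equation}
if and only if it is the flow of marginals of an optimal process.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Lower bound.} Put $\bar u_t=Q_{1-t}\bar f$. Let $(X,b)$ be admissible, fix $s<t$, and set $q=\Law(X_t|\mc F_s)$ and $r=\esp[\int_s^tb_\sigma\,\ud\sigma|\mc F_s]$. For almost every $\omega$, Lemma \ref{lem:means}(i) provides a convex mean $z$ of $q$ with $d(X_s,z)\leq r$. We shall not need $z$ to be measurable in $\omega$. By Lemma \ref{lem:prox} and Jensen's inequality,
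\begin{equation}\label{eq:main}
\bar u_s(X_s)\leq\bar u_t(z)+c_{t-s}(X_s,z)\leq\int\bar u_t\,\ud q+(t-s)^{1-p}r^p\leq\esp\Big[\bar u_t(X_t)+\int_s^tb_\sigma^p\,\ud\sigma\,\Big|\,\mc F_s\Big].
\end{equation}
So $\bar u_t(X_t)+\int_0^tb_\sigma^p\,\ud\sigma$ is a submartingale. Comparing its expectations at times $0$ and $1$ gives $\Tb(\nu|\mu)=I(\bar f)\leq\esp\int_0^1b_t^p\,\ud t$.

\emph{Sufficiency in (iii).} Under (a) and (b), every $f\in\mc L$ satisfies
\[
f(X_s)\leq f(G_{s,t}(X_s))+(t-s)V\leq\esp[f(X_t)|\mc F_s]+(t-s)V.
\]
Thus $(X,V)$ is admissible, and its energy is $\esp V^p=\Tb(\nu|\mu)$.

\emph{Items (i) and (ii).} Let $(q_x)$ be a kernel from $\bar\mu$ to $\nu$ as in Lemma \ref{lem:means}(ii). Take $X_0\sim\mu$, set $X_t=G_{0,t}(X_0)$ for $0<t<1$, and draw $X_1$ from $q_{TX_0}$. By Lemma \ref{lem:prox}(ii), $J_{1-s}X_s=TX_0$ and $X_t=G_{s,t}(X_s)$ for $s<t<1$. So, in its own filtration, $X$ is Markov and satisfies (a) and (b). This proves \eqref{eq:BBcat}.

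Given measures $\alpha_0=\mu,\dots,\alpha_n=\nu$ and a subdivision, run such processes one after another, the $i$-th going from $\alpha_i$ to $\alpha_{i+1}$ during $[t_i,t_{i+1}]$. The result is admissible, with energy
\begin{equation}\label{eq:concat}
\sum_i(t_{i+1}-t_i)^{1-p}\,\Tb(\alpha_{i+1}|\alpha_i).
\end{equation}
By \eqref{eq:BBcat} and \eqref{eq:holder}, $\Tb\leq\mc C_p$, which is the triangle inequality. Proposition \ref{prop:split} then gives $\Tb=\mc E_p$, so the minimum is approached by elementary processes, which are continuous.

Every path from $\mu$ to $\nu$ has length at least $\Tb^{1/p}(\nu|\mu)=W_p(\mu,\bar\mu)$. Follow a $W_p$ geodesic from $\mu$ to $\bar\mu$, and then the segment $(1-t)\bar\mu+t\nu$, which increases in the convex order. This path is continuous, and by the triangle inequality its length is at most $W_p(\mu,\bar\mu)$.

\emph{Necessity in (iii).} If $(X,b)$ is optimal, the submartingale above has constant expectation. So, for all $s<t$, the inequalities in \eqref{eq:main} are almost surely equalities. By Lemma \ref{lem:prox}(ii), the first forces $z=G_{s,t}(X_s)$, which is (a). The second gives
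\begin{equation}\label{eq:equal}
d(X_s,z)=r,\qquad\bar u_t(z)=\int\bar u_t\,\ud q.
\end{equation}
For $(s,t)=(0,1)$ we get $r=V$, and equality in Jensen's inequality gives $b=V$ almost everywhere. Then \eqref{eq:equal} with $t=1$ is (b).

Let $h\in\mc L$ and $s<t<1$. The function $Q_{1-t}(\bar f+\eps h)$ is convex, so its value at $z$ is at most its integral against $q$. Subtract the second identity in \eqref{eq:equal}, divide by $\eps$, and let $\eps\downarrow0$. By Lemma \ref{lem:prox}(ii), (iii) and monotone convergence,
\[
h(M_s)=h(J_{1-t}z)\leq\int h\circ J_{1-t}\,\ud q=\esp[h(M_t)|\mc F_s].
\]
For $t=1$ the same inequality is (a). Hence $M$ is a martingale, with $M_0=TX_0$ and $M_1=X_1$.

\emph{Item (iv).} If $X$ is optimal, apply \eqref{eq:BBcat} to its restriction to $[s,t]$, rescaled in time. This gives the inequality $\leq$ in \eqref{eq:geod}, and the triangle inequality along $0,s,t,1$ turns it into an equality.

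Conversely, assume \eqref{eq:geod}. Consider the projective families $(\pi_\Delta)$, indexed by the finite sets $\Delta\subset[0,1]$, in which $\pi_\Delta$ is a coupling of $(\mu_t)_{t\in\Delta}$. They form a compact space for the product of the weak topologies. For $\Delta\supset\{0,1\}$, let $K_\Delta$ be the set of families such that $\pi_\Delta$ satisfies (a) and (b) at the times of $\Delta$, with $\mc F_s$ replaced by $\sigma(X_r:r\in\Delta,r\leq s)$.

The set $K_\Delta$ is closed. Indeed, (b) says that $\pi_\Delta$ is carried by a closed set, and (a) says that
\[
\esp\big[a\big((X_r)_{r\in\Delta,r\leq s}\big)\big(f(X_t)-f(G_{s,t}(X_s))\big)\big]\geq0
\]
for $f\in\mc L$ and bounded continuous $a\geq0$. The integrand is continuous with linear growth, and the marginals are fixed.

The set $K_\Delta$ is not empty. By \eqref{eq:geod} and \eqref{eq:concat}, the concatenated process through $(\mu_t)_{t\in\Delta}$ is optimal, so it satisfies (a) and (b). Keep its values on $\Delta$ and use independent coordinates at the other times.

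Finally, $K_{\Delta\cup\Delta'}\subset K_\Delta\cap K_{\Delta'}$, so some family belongs to every $K_\Delta$. Kolmogorov's extension theorem turns it into a process with marginals $(\mu_t)$. By a monotone class argument, this process satisfies (a) and (b) in its own filtration, and is therefore optimal.
\end{proof}

In the linear case, conditions (a) and (b) can be solved explicitly. For $E=\R^n$, $p=2$ and continuous $M$, the sufficiency of \eqref{eq:hilbert} and the last sentence below are Items (iii) and (iv) of \cite[Theorem 9]{GLS}.

\begin{corollary}\label{cor:hilbert}
Let $E$ be a separable Hilbert space. An adapted process with $X_0\sim\mu$ is optimal if and only if, for every $t$, almost surely
\begin{equation}\label{eq:hilbert}
X_t=M_t+(1-t)(X_0-TX_0),
\end{equation}
where $M$ is a martingale with $M_0=TX_0$ and $M_1\sim\nu$. Such a process is Markov for $(\mc F_t)$ if and only if $(X_0-TX_0,M_t)_{t\in[0,1]}$ is. In particular, $X$ is Markov whenever $M$ is.
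\end{corollary}
\begin{proof}
Linear test functions show that convex means are ordinary means and that martingales are ordinary martingales. Let $X$ be optimal, and put $M_t=J_{1-t}X_t$ and $U_t=(M_t-X_t)/(1-t)$ for $t<1$. By Theorem \ref{thm:cat}(iii), $\esp[M_t|\mc F_0]=M_0$ and $\esp[X_t|\mc F_0]=X_0+tU_0$, so $\esp[U_t|\mc F_0]=U_0$. By (b), $\|U_t\|=\|U_0\|$. Hence $\esp[\|U_t-U_0\|^2|\mc F_0]=0$, which gives \eqref{eq:hilbert}.

Conversely, a process of the form \eqref{eq:hilbert} has drift at most $V$, so it is optimal. The first part then shows that $M_t=J_{1-t}X_t$. Therefore, for $s<1$, $X_s$ and $(U_0,M_s)$ generate the same $\sigma$-field up to null sets. Both Markov properties say that $\Law(M_t|\mc F_s)$ is measurable for this $\sigma$-field whenever $s<t$.
\end{proof}

\section{Benamou-Brenier type formula on Riemannian manifolds}\label{sec:riem}
From now on $E$ is a complete connected Riemannian manifold. We refer to \cite{Emery} for stochastic calculus on $E$. A continuous semimartingale $X$ has \emph{drift} $v$, where $v_t\in T_{X_t}E$ is progressively measurable, if
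\[
\psi(X_t)-\psi(X_0)-\int_0^t\langle\nabla\psi(X_s),v_s\rangle\,\ud s-\frac12\int_0^t\Hess\psi(\ud X,\ud X)
\]
is a local martingale for every smooth $\psi$. Allowing any filtered probability space, we set
\[
\mc B_p(\nu|\mu)=\inf\Big\{\esp\int_0^1\|v_t\|^p\,\ud t\ :\ X\text{ has drift }v,\ X_0\sim\mu,\ X_1\sim\nu,\ \esp\sup_t|X_t|^p<\infty\Big\}.
\]
On $\R^n$, for a drift of finite energy, the moment condition says exactly that the local martingale part is a true martingale, as in \eqref{eq:GLS}.

\begin{theorem}\label{thm:riem}\
\begin{enumerate}
\item On every complete connected Riemannian manifold, $\mc B_p=\mc C_p=\mc H_p\leq\min(\Tb,\Tf)$.
\item If the sectional curvature is nonpositive, then $\mc B_p=\Tb$.
\item If the sectional curvature is nonnegative, then $\mc B_p=\Tf$.
\end{enumerate}
\end{theorem}

Simple connectedness is not assumed. The lower bound on $\mc B_p$ comes from the following lemma, which uses the smoothing of Greene and Wu \cite{GW}.

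\begin{lemma}\label{lem:ito}
Let $X$ have drift $v$, with $\esp\sup_t|X_t|^p+\esp\int_0^1\|v_t\|^p\,\ud t<\infty$. Every convex subsolution satisfies
\[
\esp u_0(X_0)\leq\esp u_1(X_1)+\esp\int_0^1\|v_t\|^p\,\ud t.
\]
Moreover, $f(X_t)+\int_0^t\|v_s\|\,\ud s$ is a submartingale for every convex $1$-Lipschitz $f$.
\end{lemma}
\begin{proof}
Fix $k\geq1$ and let $K=\{|x|\leq k\}$. Constants $C$ may depend on $k$. For small $\delta>0$, let $\kappa_\delta$ be a smooth radial probability density supported in the ball of radius $\delta$, and put
\[
f^\delta(x)=\int_{T_xE}f(\exp_xw)\,\kappa_\delta(w)\,\ud w.
\]
This function is smooth near $K$. Let $\gamma$ be a unit speed geodesic with $\gamma(0)\in K$, and $w(h)$ a parallel field along $\gamma$ of norm at most $\delta$. The curve $\sigma_w(h)=\exp_{\gamma(h)}w(h)$ depends smoothly on the initial data and equals $\gamma$ when $w=0$. So, for $|h|\leq1$, its speed is at most $1+C\delta$ and its acceleration is at most $C\delta$. Suppose that $f$ is convex, and $L$-Lipschitz on $\{|x|\leq k+1\}$. Comparing $\sigma_w$ with its tangent geodesic at $0$, we get, uniformly in $w$,
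\[
f(\sigma_w(h))+f(\sigma_w(-h))-2f(\sigma_w(0))\geq-CL\delta h^2+O(|h|^3).
\]
Parallel transport is an isometry, so $f^\delta(\gamma(h))$ is the average of $f(\sigma_w(h))$ over $w(0)$. Therefore, on $K$,
\begin{equation}\label{eq:GW}
|f^\delta-f|\leq L\delta,\qquad\|\nabla f^\delta\|\leq L(1+C\delta),\qquad\Hess f^\delta\geq-CL\delta.
\end{equation}

Let $u$ be a convex subsolution. It is nondecreasing in $t$. The $u_t$ are convex and locally uniformly bounded, so they have a common Lipschitz constant $L$ on $\{|x|\leq k+1\}$. Put $\theta=1-2\delta$ and
\[
\psi(t,x)=\int u^\delta_{\delta+\theta t+r}(x)\,\chi_\delta(r)\,\ud r,
\]
where $\chi_\delta$ is a smooth probability density with compact support in $(-\delta,\delta)$. Then $\psi$ is smooth near $[0,1]\times K$, and on this set $u_0-L\delta\leq\psi\leq u_1+L\delta$ and $\Hess\psi\geq-CL\delta$. For $x\in K$ and $\xi\in T_xE$, applying \eqref{eq:sub} along the curves $\sigma_w$ gives, for small $h>0$,
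\[
\psi(t,x)\leq\psi(t+h,\exp_x(h\xi))+\theta^{1-p}(1+C\delta)^p\,h\|\xi\|^p.
\]
Hence $\partial_t\psi+\langle\nabla\psi,\xi\rangle\geq-\theta^{1-p}(1+C\delta)^p\|\xi\|^p$.

Let $\zeta$ be the first time at which $|X_t|$ or the Riemannian quadratic variation of $X$ is at least $k$, and $\zeta=1$ if there is none. On the event $\{|X_0|<k\}$, apply It\^o's formula to $\psi(t,X_t)$ up to $\zeta$. The local martingale term has bounded quadratic variation, hence zero mean. On the complement, $\zeta=0$ and $u_0\leq u_1$. Taking expectations and letting $\delta\to0$, we obtain
\[
\esp u_0(X_0)\leq\esp u_1(X_\zeta)+\esp\int_0^1\|v_t\|^p\,\ud t.
\]
Dominated convergence as $k\to\infty$ gives the first claim. For the second, apply It\^o's formula to $f^\delta(X_{t\wedge\zeta})$, use \eqref{eq:GW} with $L=1$, and take the same two limits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:riem}]
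(i) An elementary process has drift of norm $b_t$: during a splitting phase the drift vanishes, because $(\psi\circ\gamma)''=\Hess\psi(\dot\gamma,\dot\gamma)$. So $\mc B_p\leq\mc E_p$. Lemma \ref{lem:ito} gives $\mc H_p\leq\mc B_p$, and Proposition \ref{prop:split} concludes.

(ii) We claim that
\begin{equation}\label{eq:monoback}
\alpha\lhd\beta\quad\Longrightarrow\quad\Tb(\nu|\alpha)\leq\Tb(\nu|\beta).
\end{equation}
Granting this, every splitting chain satisfies $\Tb^{1/p}(\nu|\mu_i)\leq W_p(\mu_i,\eta_i)+\Tb^{1/p}(\nu|\mu_{i+1})$. Summing gives $\Tb\leq\mc E_p=\mc B_p$, as required.

Let $\gamma$ realize $\alpha\lhd\beta$, and let $\beta'\leq_c\nu$. Draw $Y_{\pm1}$ from the kernel at $\gamma(\pm1)$ of an optimal coupling of $\beta$ and $\beta'$. Lift $\gamma$ to the universal cover, which is CAT(0), and lift $Y_{\pm1}$ so that their distances to $\gamma(\pm1)$ are preserved. Let $Y$ be the projection to $E$ of the midpoint of these two lifts. Then $\Law(Y)\leq_c\beta'\leq_c\nu$, and convexity of the distance gives
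\[
d^p(\gamma(0),Y)\leq\tfrac12d^p(\gamma(-1),Y_{-1})+\tfrac12d^p(\gamma(1),Y_1).
\]
So $\Tb(\nu|\alpha)\leq W_p^p(\beta,\beta')$, which proves \eqref{eq:monoback}.

(iii) This time we claim that
\begin{equation}\label{eq:monofor}
\alpha\lhd\beta\quad\Longrightarrow\quad\Tf(\beta|\mu)\leq\Tf(\alpha|\mu).
\end{equation}
It implies $\Tf^{1/p}(\mu_{i+1}|\mu)\leq\Tf^{1/p}(\mu_i|\mu)+W_p(\mu_i,\eta_i)$ along splitting chains, and hence $\Tf\leq\mc E_p=\mc B_p$.

We need a form of the Rauch-Berger comparison theorem \cite{CE}. For every compact set $K$ there is $\delta_K>0$ such that
\begin{equation}\label{eq:berger}
d(\exp_zw,\exp_yw')\leq d(z,y),\qquad y,z\in K,\quad\|w\|\leq\delta_K,
\end{equation}
where $w'$ is the parallel transport of $w$ along a minimizing geodesic $\sigma$ from $z$ to $y$. To check this, let $w(r)$ be the parallel field along $\sigma$. For fixed $r$, $Z(h)=\partial_r\exp_{\sigma(r)}(hw(r))$ is a Jacobi field with $Z(0)=\dot\sigma(r)$ and $Z'(0)=0$. In a parallel frame, $Z=AZ(0)$ with $A''+RA=0$, $A(0)=\mathrm{Id}$, $A'(0)=0$ and $0\leq R\leq C\|w\|^2$. For small $\delta_K$, the matrix $A$ is invertible on $[0,1]$. Then $U=A'A^{-1}$ is symmetric, $U(0)=0$ and $U'=-U^2-R\leq0$. So $(\|Z\|^2)'=2\langle UZ,Z\rangle\leq0$, and the curve $r\mapsto\exp_{\sigma(r)}w(r)$ is no longer than $\sigma$.

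We now couple two geodesic random walks by parallel transport, a classical device (see \cite{vR}). Let $\eta\geq_c\mu$. Take $(Y_0,\gamma)$ such that $\gamma$ realizes $\alpha\lhd\beta$ and $(Y_0,\gamma(0))$ is an optimal coupling of $\eta$ and $\alpha$, and argue conditionally on $(Y_0,\gamma)$. Let $K$ be the smallest closed ball of centre $o$ and integer radius containing all points within distance $d(Y_0,\gamma(0))$ of $\gamma$. Let $m\geq1$ be the smallest integer with $\|\dot\gamma\|/m\leq\delta_K$. Let $(N_j)$ be the symmetric random walk with steps $\pm1/m$, started at $0$ and stopped at $\pm1$. Define
\[
Y_{j+1}=\exp_{Y_j}\big((N_{j+1}-N_j)\,w_j\big),
\]
where $w_j$ is the parallel transport of $\dot\gamma(N_j)$ to $Y_j$ along a minimizing geodesic. By induction and \eqref{eq:berger}, $d(Y_j,\gamma(N_j))$ is nonincreasing and $Y_j\in K$. For convex $f$, the sequence $f(Y_j)$ is thus a bounded submartingale, and it is eventually constant.

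Removing the conditioning, we get $\mu\leq_c\eta\leq_c\Law(Y_\infty)$. Since $N_\infty$ is a fair sign independent of $\gamma$, we have $\gamma(N_\infty)\sim\beta$. Therefore $\Tf(\beta|\mu)\leq\esp\,d^p(Y_\infty,\gamma(N_\infty))\leq W_p^p(\eta,\alpha)$, which proves \eqref{eq:monofor}.
\end{proof}

\section{Necessity of the curvature conditions}\label{sec:rigid}
We finally determine where the Euclidean statements remain true. A Cartan-Hadamard manifold is a complete simply connected manifold of nonpositive sectional curvature. Identities between costs are meant for all $\mu,\nu\in\mc P_p(E)$.

\begin{theorem}\label{thm:rigid}
Let $E$ be a complete connected Riemannian manifold on which some real valued convex function has exactly one minimum point.
\begin{enumerate}
\item One has $\mc B_p=\Tb$ if and only if $E$ is a Cartan-Hadamard manifold. Otherwise the identity already fails for a Dirac mass $\mu$ and a measure $\nu$ carried by two points.
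\item The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\Tb=\Tf$;
\item $\mc B_p=\Tb$, and the infimum defining $\mc B_p$ is always attained;
\item $E$ is isometric to a Euclidean space.
\end{enumerate}
\end{enumerate}
\end{theorem}

The second item rests on an explicit example.

\begin{proposition}\label{prop:example}
Let $E$ be a Cartan-Hadamard manifold, and let $\xi,e\in T_mE$ be orthonormal with $\sec(\xi,e)<0$. Put $z_r=\exp_m(r\xi)$, $\mu=\delta_{z_1}$ and $\nu=\frac12(\delta_{\exp_m(e)}+\delta_{\exp_m(-e)})$. Then $\Tb(\nu|\mu)=1<\Tf(\nu|\mu)$. Every optimal process in \eqref{eq:BBcat} satisfies $X_t=z_{1-t}$ almost surely for each $t<1$, and the infimum $\mc B_p(\nu|\mu)$ is not attained.
\end{proposition}
\begin{proof}
Let $\Gamma=\exp_m(\R e)$, $\rho=d(\cdot,\Gamma)$ and $g=\rho^p$. The function $g$ is convex, and smooth outside $\Gamma$. We first show that its Hessian is positive definite at $z_r$ for $r>0$. As $p>1$ and $\Hess\rho\geq0$, it is enough to show that $\Hess\rho(w,w)>0$ for $0\neq w\perp\nabla\rho$. The index form gives
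\[
\Hess\rho(w,w)=\int_0^r\big(\|Z'\|^2-\langle R(Z,\dot z)\dot z,Z\rangle\big)\,\ud s,
\]
where $Z$ is the Jacobi field along $(z_s)$ with $Z(r)=w$, $Z(0)\in\R e$ and $Z'(0)\perp e$. If the integral vanished, $Z$ would be parallel, $Z(0)$ would be a nonzero multiple of $e$, and $\sec(\xi,e)$ would be zero.

Take a smooth bump function $\psi$, supported close to $z_r$, whose maximum is attained only at $z_r$. Then $g+\eps\psi$ is convex for small $\eps>0$. Testing the convex order with it, we find that for $r>0$,
\begin{equation}\label{eq:strict}
\delta_{z_r}\leq_cq\quad\text{and}\quad\int g\,\ud q\leq r^p\quad\Longrightarrow\quad q=\delta_{z_r}.
\end{equation}

Since $\delta_m\leq_c\nu$, we have $\Tb(\nu|\mu)\leq1$. The function $\bar f$ equal to $0$ on $\Gamma$ and $+\infty$ elsewhere has $I(\bar f)=1$. So $\Tb(\nu|\mu)=1$ and $\bar f$ is a dual optimizer. For $\tau>0$, its proximal map $J_\tau$ is the nearest point projection onto $\Gamma$.

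Suppose that $\Tf(\nu|\mu)\leq1$. A minimizing sequence has bounded moments of order $p$, so a subsequence converges in $W_1$. Its limit $\eta$ satisfies $\mu\leq_c\eta$ and $W_p(\eta,\nu)\leq1$. As $\nu$ is carried by $\Gamma$, we get $\int g\,\ud\eta\leq1$, and $\eta=\mu$ by \eqref{eq:strict}. But $W_p(\mu,\nu)>1$, because $m$ is the only point of $\Gamma$ within distance $1$ of $z_1$. This is a contradiction.

Let $X$ be optimal and $0<t<1$. By Theorem \ref{thm:cat}(iii), $z_{1-t}$ is a convex mean of $\Law(X_t)$ and $\rho(X_t)=1-t$. So $X_t=z_{1-t}$ by \eqref{eq:strict}. Since $X_1\neq m$, the process is not continuous at $t=1$. By Lemma \ref{lem:ito} and Theorem \ref{thm:riem}(ii), a minimizer for $\mc B_p(\nu|\mu)$ would be a continuous optimal process, so there is none.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
(i) Sufficiency is Theorem \ref{thm:riem}(ii). Conversely, assume that $\mc B_p(\nu|\mu)=\Tb(\nu|\mu)$ whenever $\mu$ is a Dirac mass and $\nu$ is carried by two points.

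\emph{Step 1: $Q_\tau$ preserves convexity.} Let $f:E\to\R$ be convex, let $\gamma:[-1,1]\to E$ be a geodesic, and let $\nu=\frac12(\delta_{y_{-1}}+\delta_{y_1})$. By the assumption and Theorem \ref{thm:riem}(i),
\[
\Tb(\nu|\delta_{\gamma(0)})\leq\Tf(\nu|\delta_{\gamma(0)})\leq\frac12\sum_{i=\pm1}d^p(\gamma(i),y_i).
\]
Then \eqref{eq:weak} gives $Q_\tau f(\gamma(0))\leq\frac12\sum_i\big(f(y_i)+c_\tau(\gamma(i),y_i)\big)$. Minimizing over $y_{\pm1}$ shows that the continuous function $Q_\tau f$ is convex.

\emph{Step 2: every function $d^p(z,\cdot)$ is convex.} Let $\Sigma$ be the set of points that are the only minimum point of some convex function. It is not empty. Let $z\in\Sigma$, with such a function $f$ normalized by $f(z)=0$. For each $r>0$, compactness of the sphere of radius $r$ and convexity bound $f$ below by a positive constant outside $B(z,r)$. Hence $Q_1(kf)\to d^p(z,\cdot)$ pointwise as $k\to\infty$. By Step 1,
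\[
\Sigma=\{z\in E:d^p(z,\cdot)\text{ is convex}\},
\]
and this set is closed.

Next we extend local convex functions. Let $z\in\Sigma$, and let $h$ be continuous and convex on a neighbourhood of $\overline B(z,2r)$. For large $\Lambda$, the convex function $F=\Lambda(d^p(z,\cdot)-r^p)$ satisfies $F>h$ near $\partial B(z,2r)$ and $F<h$ on $B(z,r/2)$. The function equal to $\max(h,F)$ on $B(z,2r)$ and to $F$ elsewhere is then convex on $E$, and agrees with $h$ on $B(z,r/2)$.

For small $r$ this applies to $h=d^2(z',\cdot)$, for every $z'\in B(z,r/2)$. The extension has a strict local minimum at $z'$, which is therefore its only minimum point. So $\Sigma$ is open, and $\Sigma=E$ by connectedness.

\emph{Step 3: the curvature is nonpositive.} Suppose that $\sec(\xi,e)>0$ for some orthonormal $\xi,e\in T_zE$. Near $z$, put
\[
h(y)=\langle\xi,\exp_z^{-1}y\rangle+\Lambda d^3(z,y).
\]
The Hessian of the first term is $O(d(z,y))$, while $d^3(z,\cdot)$ is $C^2$ with Hessian at least $d(z,y)$ near $z$. So $h$ is convex near $z$ for large $\Lambda$. By Step 2, it agrees near $z$ with a convex function $f:E\to\R$.

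Let $\sigma(t)=\exp_z(t\xi)$ and let $e(t)$ be the parallel transport of $e$. Choose $r>0$ below the injectivity radius at $z$, such that $\sec(\dot\sigma(t),e(t))>0$ on $[0,r]$. Define $\tau$ by $p(r/\tau)^{p-1}=1$, and set $x_s=\exp_{\sigma(r)}(se(r))$ and $y_s=\exp_z(se)$. The convex function $f+c_\tau(x_0,\cdot)$ has gradient $\xi-\xi=0$ at $z$, so $Q_\tau f(x_0)=\tau^{1-p}r^p$. By the second variation formula, the curve $t\mapsto\exp_{\sigma(t)}(se(t))$ from $y_s$ to $x_s$ has length
\[
L(s)=r-\frac{s^2}2\int_0^r\sec(\dot\sigma(t),e(t))\,\ud t+O(|s|^3).
\]
Since $f(y_s)=\Lambda|s|^3$, we obtain for all small $s\neq0$
\[
Q_\tau f(x_s)\leq\Lambda|s|^3+\tau^{1-p}L(s)^p<Q_\tau f(x_0).
\]
As $s\mapsto x_s$ is a geodesic, this contradicts Step 1.

\emph{Step 4: $E$ is simply connected.} Every nontrivial class in $\pi_1(E,z)$ contains a nonconstant geodesic loop. Along such a loop, $d^p(z,\cdot)$ would be convex, nonnegative and zero at both ends, hence identically zero. So there is no such class.

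(ii) Assume (c). Theorem \ref{thm:riem} gives $\Tb=\mc B_p=\Tf$. Let $(q_x)$ be a martingale kernel from $\bar\mu$ to $\nu$, let $B$ be a Brownian motion independent of $X_0\sim\mu$, and let $\Phi$ be a measurable map with $\Phi(x,B_1)\sim q_x$. In the filtration of $(X_0,B)$, the martingale $M_t=\esp[\Phi(TX_0,B_1)|\mc F_t]$ has a continuous version, and $\esp\sup_t\|M_t\|^p<\infty$ by Doob's inequality. The process \eqref{eq:hilbert} then attains $\mc B_p(\nu|\mu)$. So (a) and (b) hold.

Assume (a). By definition, $\Tf(\nu|\cdot)$ is nondecreasing for the convex order, so \eqref{eq:monoback} holds. As we saw, this implies $\mc B_p=\Tb$. Hence, under either (a) or (b), Item (i) shows that $E$ is a Cartan-Hadamard manifold. In both cases Proposition \ref{prop:example} excludes any negative sectional curvature. Being complete, flat and simply connected, $E$ is Euclidean.
\end{proof}

\end{document}
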